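\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HMF}{\widehat H_{MF}}
\newcommand{\eps}{\varepsilon}

\title{Multifidelity Spectrum Estimation for Active Subspaces\\ via Dissipative Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension of an active subspace is chosen from the eigenvalues of the second moment matrix of a gradient. We study how accurately the $R$ leading eigenvalues can be recovered from $m_1$ high-fidelity and $m_2$ additional low-fidelity gradients at independent random inputs. For gradients of norm at most one that differ by at most $\theta\le1$, we show that the minimax $\ell^1$ error is of order
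\[
\sqrt{\frac{R}{\log R}}\,\Big(\frac{\theta}{\sqrt{m_1}}+\frac1{\sqrt{m_2}}\Big)
\]
in every ambient dimension $d\ge R$, provided that $R$ is large and $R\log R\le m_1\le m_2\le R^{\alpha}$ for a fixed $\alpha<3$. The eigenvalues of the usual multifidelity estimator miss this rate by the factor $\sqrt{\log R}$. The upper bound comes from a general result on sums of Monte Carlo averages of symmetric matrices. The summands may be indefinite, unbounded and noncommuting, and only bounds on the second moments of their nuclear norms are required. For all sample sizes, the Hoffman--Wielandt bound on the error in the $R$ leading positive eigenvalues can be divided by a constant multiple of $\sqrt{\log R}$, up to an additive term of order $R^{-\gamma}$ times a known bound on the nuclear norm of the mean, for any fixed $\gamma<1$. As a further consequence, the singular value distribution of any square matrix with bounded mean square singular value can be recovered from a vanishing fraction of its entries.
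\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A18, 41A63, 62C20, 62H25, 65C05

\section{Introduction}

Reducing the number of inputs of an expensive model starts with a decision about how many directions to keep. In the active subspace method \cite{Con}, this decision rests on the eigenvalues of the matrix $H=\E[\nabla f\nabla f^T]$, whose trailing sums bound the error of the reduced model \cite{ZCPM}. The eigenvalues have to be inferred from gradient evaluations. To lower their cost, Lam, Zahm, Marzouk, and Willcox \cite{LZMW} used a cheap model $g$ as a control variate in the estimation of $H$. In their experiments, plain Monte Carlo exaggerated the decay of the spectrum, which invites the choice of too small a subspace, and the multifidelity estimator reduced this distortion. Their analysis, like those of \cite{CG,HIS}, controls the error in the matrix. Later work has addressed multilevel function approximation \cite{NRT} and positive definite multifidelity estimators \cite{MAPM}. Here we ask how many evaluations of each model the spectrum itself requires.

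In several settings, a spectrum is known to be easier to estimate than the underlying matrix. For linear images of vectors with independent coordinates, one can invert the Marchenko--Pastur law \cite{EK} or match spectral moments \cite{KV}; see \cite{Kol} for Gaussian covariance operators and \cite{KO} for partially observed matrices. For a distribution on $n$ symbols, which corresponds to a diagonal matrix, the sorted probabilities can be learned from about $n/\log n$ samples \cite{VV}, and the minimax rate is given in \cite{HJW}. Similar logarithmic gains occur for $\ell^1$ norms and distances \cite{LNS,CL,JHW}. Recently they were also obtained for the spectrum of a quantum state \cite{PTTW,PSTW,BST}.

These results rely on a known basis or on a specific sampling law. A multifidelity estimator offers neither. Its summands $\nabla f\nabla f^T-\nabla g\nabla g^T$ are indefinite, they do not commute, and their law is arbitrary. Their noise can also lie in directions unrelated to the large eigenvalues of $H$. This is an obstacle to the usual first step, which separates large eigenvalues from small ones.

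In this paper, we show that the logarithmic gain needs none of this structure. For any sum of Monte Carlo averages of symmetric matrices with finite second moments, we construct an estimator of the $R$ leading positive eigenvalues whose error bound improves on the classical one by a factor of order $\sqrt{\log R}$. The bound does not involve the ambient dimension or the rank. It contains an additive term of relative size $R^{-\gamma}$, where $\gamma<1$ is arbitrary. For active subspaces with bounded gradients, we prove matching lower bounds for both fidelities when the sample sizes lie between $R\log R$ and $R^\alpha$, $\alpha<3$, and $m_1\le m_2$. Under a weaker measure of model discrepancy, they match down to $R/\log R$ samples.

The construction borrows several ideas. Ordered products of samples give unbiased spectral moments in \cite{KV}. Products with a Poisson number of factors are standard unbiased estimators of exponentials \cite{BPRF}. Fourier approximation of nonsmooth functionals goes back to \cite{LNS}, and complex analysis was applied to related problems in \cite{PSW}. The main new step is a M\"obius transformation of each sample that turns every factor of the product into a contraction, together with a shift of contour that removes the resulting damping from the mean. Combining several damping strengths then removes the ambient dimension.

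Section~\ref{sec:as} sets up the problem. Section~\ref{sec:est} defines the estimator and relates it to function approximation. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:ex} gives further applications, and Section~\ref{sec:conc} concludes. The main proofs are in Appendix~\ref{app}.

\section{Active subspace spectrum}\label{sec:as}

For a real symmetric $d\times d$ matrix $M$, we write $\lambda_1(M)\ge\dots\ge\lambda_d(M)$ for its eigenvalues. The nuclear and Frobenius norms are $\|M\|_*$ and $\|M\|_F$, the Loewner order is $\preccurlyeq$, and $u_+=\max\{u,0\}$. We use the Lidskii--Mirsky and Hoffman--Wielandt inequalities \cite{Bha}:
\begin{equation}\label{eq:pert}
\sum_i|\lambda_i(M)-\lambda_i(M')|\le\|M-M'\|_*,\qquad
\sum_i|\lambda_i(M)-\lambda_i(M')|^2\le\|M-M'\|_F^2 .
\end{equation}

Let $X$ have a density $\rho$ on $\R^d$, and let $f$ and $g$ be differentiable high-fidelity and low-fidelity models. The active subspace matrix is $H=\E[\nabla f(X)\nabla f(X)^T]$. Given independent copies $X_1,\dots,X_{m_1+m_2}$ of $X$, the multifidelity (MF) estimator of \cite{LZMW} is
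\[
\HMF=\frac1{m_1}\sum_{i\le m_1}\big(\nabla f\nabla f^T-\nabla g\nabla g^T\big)(X_i)
+\frac1{m_2}\sum_{i>m_1}\big(\nabla g\nabla g^T\big)(X_i).
\]
It is an instance of the following model.

\begin{definition}[Sampling model]\label{def:model}
Let $D_1,\dots,D_J$ be random real symmetric $d\times d$ matrices. For each $\ell$ we observe $m_\ell\ge1$ copies $D_{\ell,i}$ of $D_\ell$, and all observations are independent. The target and its \emph{plug-in estimator} are
\[
A=\sum_{\ell=1}^J\E[D_\ell],\qquad
\widehat A=\sum_{\ell=1}^J\frac1{m_\ell}\sum_{i=1}^{m_\ell}D_{\ell,i}.
\]
We are given numbers $\sigma,T>0$ such that
\begin{equation}\label{eq:ass}
\sum_{\ell=1}^J\Big(\frac{\E\|D_\ell\|_*^2}{m_\ell}\Big)^{1/2}\le\sigma,\qquad \|A\|_*\le T .
\end{equation}
\end{definition}

With $D_1=(\nabla f\nabla f^T-\nabla g\nabla g^T)(X)$ and $D_2=(\nabla g\nabla g^T)(X)$, we recover $A=H$ and $\widehat A=\HMF$. Larger values of $J$ cover multilevel hierarchies.

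Since $\E\|\widehat A-A\|_F^2\le\sigma^2$, the second inequality in \eqref{eq:pert} gives, for every $R\le d$,
\begin{equation}\label{eq:plugin}
\E\sum_{i\le R}|\lambda_i(\widehat A)-\lambda_i(A)|\le\sigma\sqrt R .
\end{equation}
This is the bound to be improved. We will see that its order is attained by $\HMF$, so a different estimator is needed.

\section{Multifidelity spectrum estimation}\label{sec:est}

We first define the estimator (Section~\ref{sub:est}), and then explain what its error means for dimension reduction (Section~\ref{sub:fun}).

\subsection{Dissipative product estimator}\label{sub:est}

Let $n_M(x)$ be the number of eigenvalues of $M$ that exceed $x$, and let
\[
\xi_M(x)=n_M(x)-d\,\mathbf 1_{\{x<0\}} .
\]
This signed counting function satisfies
\begin{equation}\label{eq:xi}
\int_\R e^{iyx}\xi_M(x)\,dx=\frac{\tr e^{iyM}-d}{iy},\qquad
\|\xi_M-\xi_{M'}\|_{L^1}\le\|M-M'\|_* ,
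\end{equation}
where the inequality follows from \eqref{eq:pert}. We estimate $\tr e^{iyA}$ over a range of frequencies, invert the Fourier transform, and read the eigenvalues from the result.

Fix $\gamma\in(0,1)$ and an integer $2\le R\le d$. Set
\begin{equation}\label{eq:par}
L=1+\frac{1-\gamma}{32}\log R,\qquad
K=\Big\lfloor\frac{1-\gamma}4\log_2R\Big\rfloor,\qquad
b=\frac{\sigma}{\sqrt{RL}},\qquad
p=\Big\lceil\frac RL\Big\rceil,
\end{equation}
and let $Y_k=2^k/b$ for $0\le k\le K$.

We need two kernels. The first is the entire function
\[
\kappa(z)=\frac3{2\pi}\Big(\frac{\sin z}{z}\Big)^4,
\]
which is a probability density on $\R$. The second is a fixed even Schwartz probability density $\varphi$ whose Fourier transform vanishes outside $[-1,1]$. One example is the normalized square of the Fourier transform of a smooth even bump supported in $[-\frac12,\frac12]$. Put
\[
\varphi_k(x)=Y_k\varphi(Y_kx),\qquad \varphi_{-1}=0,\qquad
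w_k(y)=\int_\R e^{iyx}(\varphi_k-\varphi_{k-1})(x)\,dx .
\]
Then $|w_k|\le2$, and $w_k$ vanishes outside $[-Y_k,Y_k]$.

\begin{definition}[Dissipative product]\label{def:W}
For real $a\neq0$ and complex $z\notin\pi\mathbb Z$, let
\[
\omega_k(a)=\pi\,\sgn(a)\Big\lfloor\frac{2L}{\pi Y_k|a|}\Big\rfloor,\qquad
h_{k,z}(a)=\frac{a\,\omega_k(a)}{\omega_k(a)-z},\qquad h_{k,z}(0)=0 .
\]
The function $h_{k,z}$ acts on a symmetric matrix through its eigenvalues. For a list $B_1,\dots,B_N$ of symmetric matrices and $0\le y\le Y_k$, define
\[
W_k(y)=\int_\R\kappa(s+iL)\Big[\tr\prod_{j=1}^N\big(I+iy\,h_{k,s+iL}(B_j)\big)-d\Big]ds ,
\]
with the factors multiplied in the order of the list.
\end{definition}

\begin{algo}[Spectrum estimator]\label{alg}
The inputs are the samples and the numbers $\sigma,T,R,\gamma$.
\begin{enumerate}
\item Draw independent Poisson variables $N_\ell$ with means $m_\ell$. List the matrices $D_{\ell,i}/m_\ell$ with $i\le\min\{N_\ell,m_\ell\}$ in uniformly random order as $B_1,\dots,B_N$.
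\item Form
\[
\widehat\xi(x)=\frac1\pi\re\sum_{k=0}^K\int_0^{Y_k}e^{-iyx}\,w_k(y)\,\frac{W_k(y)}{iy}\,dy .
\]
\item For $i\le p$, return $\widehat\lambda_i=\lambda_i(\widehat A)_+$. For $p<i\le R$, return
\[
\widehat\lambda_i=\int_0^{T/p}\min\big\{1,(\widehat\xi(x)-i+1)_+\big\}\,dx .
\]
\end{enumerate}
\end{algo}

To see the purpose of $h_{k,z}$, consider first the factors $I+iyB_j$. A product of a Poisson number of them is unbiased for $e^{iyA}$. However, each nontrivial factor has norm greater than one, and the variance can be exponentially large. For $z=s+iL$, the modified factors are contractions, so no sample has much influence on the trace. For real $z=s$, the number $h_{k,s}(a)$ is close to $a$, so the bias is small. Cauchy's theorem connects these two lines, at the price of the factor $e^{4L}$ by which $\kappa$ grows between them. The rounding in $\omega_k$ places the poles of $h_{k,z}$ at zeros of $\kappa$.

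\begin{remark}[Size of the matrices]
Every factor is the identity on the orthogonal complement of the ranges of the $B_j$. In the MF setting, $W_k$ can therefore be evaluated in the span of the observed gradients, which has dimension at most $2m_1+m_2$. The estimator uses no model evaluations beyond those in $\HMF$. We treat the integrals as exact.
\end{remark}

\subsection{Consequences for function approximation}\label{sub:fun}

Suppose that $X$ is standard Gaussian and $f$ has a square integrable gradient. For every $U\in\R^{d\times r}$ with orthonormal columns, \cite{ZCPM} shows that
\begin{equation}\label{eq:poinc}
\E\big[(f(X)-\E[f(X)\mid U^TX])^2\big]\le\tr H-\tr(U^THU).
\end{equation}
The smallest value of the right-hand side is $\tau_r=\sum_{i>r}\lambda_i(H)$. It is estimated by $\widehat\tau_r=\tr\HMF-\sum_{i\le r}\widehat\lambda_i$. The variance of $\tr\HMF$ is at most $\sigma^2$, so
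\begin{equation}\label{eq:tail}
\E\max_{r\le R}|\widehat\tau_r-\tau_r|\le\sigma+\E\sum_{i\le R}|\widehat\lambda_i-\lambda_i(H)| .
\end{equation}
The $\ell^1$ error thus controls the whole curve from which $r$ is selected, also when $r$ is chosen after seeing the data.

It also allows one to assess a subspace $U$ chosen independently of the samples, for instance from the low-fidelity model alone. The mean absolute error of $\tr(U^T\HMF U)$ is at most $\sigma$. Hence the amount by which the bound in \eqref{eq:poinc} exceeds $\tau_r$ can be estimated with the accuracy in \eqref{eq:tail}.

\section{Non-asymptotic upper and lower bounds}\label{sec:main}

Our main result holds in the full generality of Definition~\ref{def:model}.

\begin{proposition}\label{prop:main}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For all $2\le R\le d$, all $J$ and $m_1,\dots,m_J$, and all laws satisfying \eqref{eq:ass}, Algorithm~\ref{alg} satisfies
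\begin{equation}\label{eq:main}
\E\sum_{i\le R}\big|\widehat\lambda_i-\lambda_i(A)_+\big|
\le C_\gamma\Big(\sigma\sqrt{\frac R{\log R}}+T R^{-\gamma}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

Negative eigenvalues are estimated by applying the algorithm to the matrices $-D_\ell$. There is no assumption of a spectral gap, and arbitrarily many eigenvalues may lie near $\lambda_R(A)$.

\begin{corollary}\label{cor:mf}
Assume that $\E\|\nabla f\|^2\le1$ and that, for known $\sigma_1,\sigma_2>0$,
\[
\E\big[\|\nabla f-\nabla g\|^2\|\nabla f+\nabla g\|^2\big]\le\sigma_1^2,\qquad
\E\|\nabla g\|^4\le\sigma_2^2 .
\]
Then Algorithm~\ref{alg}, with $T=1$ and $\sigma=\sigma_1/\sqrt{m_1}+\sigma_2/\sqrt{m_2}$, satisfies
\[
\E\sum_{i\le R}|\widehat\lambda_i-\lambda_i(H)|
\le C_\gamma\sqrt{\frac R{\log R}}\Big(\frac{\sigma_1}{\sqrt{m_1}}+\frac{\sigma_2}{\sqrt{m_2}}\Big)+C_\gamma R^{-\gamma}.
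\]
In particular, for $\eps\ge R^{-\gamma}$, the expected error is at most $3C_\gamma\eps$ as soon as
\[
m_1\ge\frac{\sigma_1^2R}{\eps^2\log R},\qquad m_2\ge\frac{\sigma_2^2R}{\eps^2\log R}.
\]
\end{corollary}

\begin{proof}
The matrix $uu^T-vv^T$ is the symmetric part of $(u-v)(u+v)^T$, so its nuclear norm is at most $\|u-v\|\|u+v\|$. Also $H$ is positive semidefinite and $\|H\|_*=\E\|\nabla f\|^2\le1$. Apply Proposition~\ref{prop:main}.
\end{proof}

After normalizing $\E\|\nabla f\|^2=1$, the assumptions of \cite{LZMW} are that $\|\nabla f\|\le\beta$ and $\|\nabla f-\nabla g\|\le\theta$ almost surely. They imply ours with $\sigma_1=\theta(2+\theta)$ and $\sigma_2=(\beta+\theta)(1+\theta)$. For fixed $\eps$, $\beta$ and $\theta$, the total number of gradient evaluations in Corollary~\ref{cor:mf} is $o(R)$. The matrix $\HMF$ then has rank $o(R)$, while our estimator recovers $R$ eigenvalues.

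\begin{remark}[High probability]
Suppose that the expected error is at most $\eps$. Run the algorithm on $t$ independent batches, and return the output around which the smallest $\ell^1$ ball contains a strict majority of the outputs. By the Markov and Hoeffding inequalities, a strict majority have error at most $4\eps$ with probability at least $1-e^{-t/8}$. On that event, the selected output has error at most $12\eps$.
\end{remark}

We now turn to optimality. For $0<\theta\le1$, consider pairs $(f,g)$ of smooth functions on $\R^d$ with $\|\nabla f\|\le1$ and $\|\nabla g\|\le1$ everywhere. Among these pairs, let
\begin{align*}
\mathcal C_\theta&=\big\{(f,g):\ \|\nabla f-\nabla g\|\le\theta\text{ everywhere},\ \ \E\|\nabla f\|^2\ge\tfrac1{100}\big\},\\
\mathcal C'_\theta&=\big\{(f,g):\ \|\nabla f-\nabla g\|\,\|\nabla f+\nabla g\|\le2\theta\text{ everywhere}\big\}\supset\mathcal C_\theta .
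\end{align*}
Pairs in $\mathcal C_\theta$ satisfy the assumptions of \cite{LZMW} with parameters $10$ and $10\theta$. Corollary~\ref{cor:mf} applies to both classes with $\sigma_1=2\theta$ and $\sigma_2=1$.

Define the minimax risk
\[
\mathcal R(\mathcal C)=\inf_{\widehat\lambda}\sup_{(f,g)\in\mathcal C}\E\sum_{i\le R}|\widehat\lambda_i-\lambda_i(H)| .
\]
The infimum is over all randomized estimators that see the inputs $X_i$, the values and gradients of $f$ at the first $m_1$ inputs, and those of $g$ at all $m_1+m_2$ inputs.

\begin{proposition}\label{prop:lower}
There are absolute constants $c>0$ and $R_0$ such that the following hold for all $R_0\le R\le d$, every density $\rho$, and every $0<\theta\le1$.
\begin{enumerate}
\item[(i)] If $m_1\ge R\log R$, then $\mathcal R(\mathcal C_\theta)\ge c\,\theta\sqrt{R/(m_1\log R)}$, even if $g$ is known everywhere.
\item[(ii)] If $R/\log R\le m_1+m_2\le R^3$, then $\mathcal R(\mathcal C_\theta)\ge c\sqrt{R/((m_1+m_2)\log R)}$.
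\item[(iii)] If $R/\log R\le m_1\le R^3$, then $\mathcal R(\mathcal C'_\theta)\ge c\,\theta\sqrt{R/(m_1\log R)}$.
\item[(iv)] If $m_1,m_2\ge R$, then some pair in $\mathcal C_\theta$ satisfies
\[
\E\sum_{i\le R}|\lambda_i(\HMF)-\lambda_i(H)|\ge c\sqrt R\,\Big(\frac\theta{\sqrt{m_1}}+\frac1{\sqrt{m_2}}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

When $m_2\le R^{1+2\gamma}/\log R$, the additive term in Corollary~\ref{cor:mf} is dominated by the first term. Therefore, for $R\ge R_0$ and $R\log R\le m_1\le m_2\le R^{1+2\gamma}/\log R$,
\begin{equation}\label{eq:minimax}
\mathcal R(\mathcal C_\theta)\asymp\sqrt{\frac R{\log R}}\Big(\frac\theta{\sqrt{m_1}}+\frac1{\sqrt{m_2}}\Big),
\end{equation}
with constants that depend only on $\gamma$. By (iv), the eigenvalues of $\HMF$ lose a factor of order $\sqrt{\log R}$ in this range. For $\mathcal C'_\theta$, the rate \eqref{eq:minimax} holds down to $m_1\ge R/\log R$. The upper limit near $R^3$ also appears in the diagonal case \cite{HJW}.

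\section{Further examples}\label{sec:ex}

Because Proposition~\ref{prop:main} allows indefinite targets, it applies beyond second moment matrices. We give two analytical examples.

\subsection{Discrepancy between two models}

Let $G=\E[\nabla g\nabla g^T]$, and let $P_H$ and $P_G$ be the orthogonal projectors onto $r$ leading eigenvectors of $H$ and $G$. Using the low-fidelity subspace increases the bound in \eqref{eq:poinc} by
\[
\tr\big((P_H-P_G)H\big)\le\tr\big((P_H-P_G)(H-G)\big)\le\|H-G\|_* .
\]
This one number therefore controls the loss for every $r$. Apply Proposition~\ref{prop:main} to $D_1$ and to $-D_1$, with $J=1$, $R=d$ and $T=\sigma_1$, and add all the outputs. The result estimates $\|H-G\|_*$ with expected error at most
\[
2C_\gamma\,\sigma_1\Big(\sqrt{\frac d{m_1\log d}}+d^{-\gamma}\Big).
\]
This is a matrix counterpart of the estimation of the $\ell^1$ distance between two distributions \cite{JHW}.

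\subsection{Singular values from random entries}

\begin{corollary}
Let $d\ge2$, and let $M\in\R^{d\times d}$ have singular values $s_1\ge\dots\ge s_d$ with $\frac1d\sum_is_i^2\le1$. From the entries of $M$ at $m$ independent uniformly random positions, one can form estimates $\widehat s_i$ with
\[
\E\,\frac1d\sum_{i\le d}|\widehat s_i-s_i|\le C\Big(\frac d{\sqrt{m\log d}}+\frac1{\sqrt d}\Big),
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
For a uniform position $(j,j')$, the matrix $Z=d^2M_{jj'}e_je_{j'}^T$ has mean $M$, and $\E\|Z\|_*^2=d^2\|M\|_F^2\le d^3$. The $d$ leading eigenvalues of the mean of $D_1=\big(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\big)$ are the $s_i$. Apply Proposition~\ref{prop:main} with $R=d$, $\gamma=\frac12$, $\sigma=2d^{3/2}/\sqrt m$ and $T=2d$.
\end{proof}

The error tends to zero as $d\to\infty$ whenever the sampled fraction $m/d^2$ is much larger than $1/\log d$. No rank, sparsity or incoherence condition is needed.

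\section{Conclusions}\label{sec:conc}

We determined the minimax error for the $R$ leading eigenvalues of the active subspace matrix, for bounded gradients of two fidelities at independent inputs, in the range of sample sizes stated with \eqref{eq:minimax}. Two savings multiply. The control variate reduces the number of high-fidelity evaluations by the factor $\theta^2$, and estimating the spectrum directly reduces both sample sizes by a further factor of order $\log R$. Up to the additive term in \eqref{eq:main}, the second saving over the bound \eqref{eq:plugin} is available for every matrix estimator of the form in Definition~\ref{def:model}.

The gain appears for large $R$. We have not optimized the constants or tested the estimator numerically, and we claim no improvement when only a few eigenvalues matter. The exact rate over $\mathcal C_\theta$ for $m_1<R\log R$ is left open, as is the benefit of choosing the high-fidelity inputs adaptively.

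\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:upper}

Throughout this subsection, $C$ denotes a constant that depends only on $\gamma$ and the fixed kernel $\varphi$. We use the following inequality \cite[Theorem 18.7]{LP}. It extends to complex functionals by treating real and imaginary parts separately.

\begin{theorem}[Poincar\'e inequality for Poisson processes]\label{th:pp}
Let $\eta$ be a Poisson process with finite intensity measure $\mu$, and let $F(\eta)$ be square integrable. Then
\[
\E|F(\eta)-\E F(\eta)|^2\le\int\E|F(\eta+\delta_u)-F(\eta)|^2\,\mu(du).
\]
\end{theorem}

Set $\eps_0=Rb=\sigma\sqrt{R/L}$, so that
\begin{equation}\label{eq:eps0}
\sigma^2/(Lb)=\eps_0 .
\end{equation}
Define the finite measure $\Lambda=\sum_\ell m_\ell\,\mathrm{Law}(D_\ell/m_\ell)$ on symmetric matrices, and let
\[
V=\int B^2\,\Lambda(dB),\qquad M_k(z)=\int h_{k,z}(B)\,\Lambda(dB).
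\]
By \eqref{eq:ass},
\begin{equation}\label{eq:Lam}
\int B\,\Lambda(dB)=A,\qquad \tr V\le\int\|B\|_*^2\,\Lambda(dB)\le\sigma^2 .
\end{equation}
Since $|h_{k,z}(a)|\le|a|\big(1+|z|/\mathrm{dist}(z,\pi\mathbb Z)\big)$, the function $M_k$ is analytic outside $\pi\mathbb Z$. For real $s\notin\pi\mathbb Z$, the matrix $M_k(s)$ is real symmetric.

The first property collects the scalar estimates.

\begin{property}\label{pr:scalar}
Let $a,s\in\R$, $z=s+iL$ and $0\le y\le Y_k$. Then
\begin{equation}\label{eq:contr}
|1+iy\,h_{k,z}(a)|\le1,\qquad |h_{k,z}(a)|\le|a|\,|z|/L .
\end{equation}
If $s\notin\pi\mathbb Z$, then
\begin{equation}\label{eq:real}
|h_{k,s}(a)-a|\le c(s)\frac{Y_k}La^2,\qquad\text{where } c(s)=\frac{|s|(5+|s|)}{2|\sin s|}.
\end{equation}
Moreover, $c_0=\int_\R\kappa(s)c(s)\,ds$ is finite.
\end{property}

\begin{proof}
We may assume $a\ne0$. Write $\omega=\omega_k(a)$ and $h=h_{k,z}(a)$. By construction,
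\[
0\le a\omega\le 2L/Y_k,\qquad \pi+|\omega|\ge 2L/(Y_k|a|).
\]
If $\omega=0$, then $h=0$ and \eqref{eq:contr} is clear. Otherwise $1/h=1/a-z/(a\omega)$, so $\im h=|h|^2L/(a\omega)\ge|h|^2Y_k/2$. Hence
\[
|1+iyh|^2=1-2y\im h+y^2|h|^2\le1 .
\]
Also $|a|/|h|=|z|\,|1/z-1/\omega|\ge|z|\,|\im(1/z)|=L/|z|$. This proves \eqref{eq:contr}.

For real $s$, we have $h_{k,s}(a)-a=as/(\omega-s)$, including when $\omega=0$. Since $\omega\in\pi\mathbb Z$, we have $|\omega-s|\ge|\sin s|$. Therefore
\[
\frac{\pi+|\omega|}{|\omega-s|}\le1+\frac{\pi+|s|}{|\omega-s|}\le\frac{5+|s|}{|\sin s|}.
\]
The lower bound on $\pi+|\omega|$ now gives \eqref{eq:real}. Finally, $\kappa(s)c(s)$ is a multiple of $|\sin s|^3(5+|s|)/|s|^3$, which is integrable.
\end{proof}

Apply \eqref{eq:real} to the eigenvalues of $B$ and integrate against $\Lambda$. With \eqref{eq:eps0} and \eqref{eq:Lam}, this yields
\begin{equation}\label{eq:M}
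M_k(s)\preccurlyeq A+c(s)\frac{Y_k}LV,\qquad \|M_k(s)-A\|_*\le c(s)\,2^k\eps_0 .
\end{equation}
We next identify the quantity that $W_k$ estimates.

\begin{property}\label{pr:var}
For $0\le y\le Y_k$, let $W_k^\circ(y)=\int_\R\kappa(s)\big(\tr e^{iyM_k(s)}-d\big)ds$. Then
\[
\big(\E|W_k(y)-W_k^\circ(y)|^2\big)^{1/2}\le2\sigma e^{4L}y .
\]
\end{property}

\begin{proof}
\emph{Influence of one sample.} By \eqref{eq:contr}, each factor in Definition~\ref{def:W} is a normal matrix of operator norm at most one. Inserting a matrix $B$ anywhere in the list changes the trace by $iy\tr(\Pi_1h_{k,z}(B)\Pi_2)$, where $\Pi_1$ and $\Pi_2$ are contractions. This has modulus at most $y\|B\|_*|z|/L$. Since $|\sin(s+iL)|\le e^L$ and $L\ge1$,
\[
\int_\R|\kappa(s+iL)|\frac{|s+iL|}L\,ds\le\frac{3e^{4L}}{2\pi L}\int_\R\frac{ds}{(s^2+L^2)^{3/2}}=\frac{3e^{4L}}{\pi L^3}\le e^{4L}.
\]
Consequently,
\begin{equation}\label{eq:addone}
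\text{inserting $B$ into any list changes $W_k(y)$ by at most } e^{4L}y\|B\|_* .
\end{equation}

\emph{Fluctuations.} Extend each sample to an infinite independent sequence, and give every matrix an independent uniform time in $[0,1]$. The matrices $D_{\ell,i}/m_\ell$ with $i\le N_\ell$, together with their times, form a Poisson process with intensity $dt\otimes\Lambda$. Let $W'$ be the quantity of Definition~\ref{def:W} for this list, ordered by time. It is a bounded random variable. Theorem~\ref{th:pp}, \eqref{eq:addone} and \eqref{eq:Lam} give
\[
\E|W'-\E W'|^2\le e^{8L}y^2\sigma^2 .
\]
The list in Algorithm~\ref{alg} can be realized by deleting the matrices with $i>m_\ell$. By \eqref{eq:addone},
\[
|W_k(y)-W'|\le e^{4L}y\sum_\ell\frac1{m_\ell}\sum_{m_\ell<i\le N_\ell}\|D_{\ell,i}\|_* .
\]
Since $\E(N_\ell-m_\ell)^2=m_\ell$, Minkowski's inequality and \eqref{eq:ass} bound the $L^2$ norm of the right-hand side by $e^{4L}y\sigma$. It remains to show that $\E W'=W_k^\circ(y)$.

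\emph{Mean.} Let $m=\sum_\ell m_\ell$. Given its length $N'$, the Poisson list consists of independent matrices with law $\Lambda/m$. The product therefore has conditional mean $(I+iyM_k(z)/m)^{N'}$. Averaging over $N'$, which is Poisson with mean $m$, gives $e^{iyM_k(z)}$. Thus
\[
\E W'=\int_\R\kappa(s+iL)\,u(s+iL)\,ds,\qquad u(z)=\tr e^{iyM_k(z)}-d .
\]
For $\im z>0$, we have $\im h_{k,z}(a)=a\omega_k(a)\im z/|\omega_k(a)-z|^2\ge0$. The Hermitian part of $iyM_k(z)$ is then negative semidefinite, so $e^{iyM_k(z)}$ is a contraction. Hence $u$ is analytic and bounded by $2d$ in the upper half-plane.

In the strip $0\le\im z\le L$, the kernel satisfies $|\kappa(z)|=O((1+|z|)^{-4})$. By Cauchy's theorem, $\int\kappa(s+it)u(s+it)\,ds$ does not depend on $t\in(0,L]$. The function $u$ is continuous outside $\pi\mathbb Z$, so dominated convergence as $t\to0$ gives $\E W'=W_k^\circ(y)$.
\end{proof}

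Define the deterministic functions
\[
\xi_k=\int_\R\kappa(s)\,\xi_{M_k(s)}\,ds,\qquad
\overline\xi=\sum_{k=0}^K(\varphi_k-\varphi_{k-1})*\xi_k .
\]
By \eqref{eq:xi} and \eqref{eq:M}, the differences $\delta_k=\xi_k-\xi_A$ satisfy
\begin{equation}\label{eq:delta}
\|\delta_k\|_{L^1}\le c_02^k\eps_0 .
\end{equation}
The Fourier transform of $\xi_k$ equals $W_k^\circ(y)/(iy)$ for $0<y\le Y_k$. So $\overline\xi$ is given by the formula for $\widehat\xi$ with $W_k^\circ$ in place of $W_k$. Plancherel's identity, the bound $|w_k|\le2$ and Property~\ref{pr:var} give
\begin{equation}\label{eq:L2}
\big(\E\|\widehat\xi-\overline\xi\|_{L^2}^2\big)^{1/2}\le\sum_{k=0}^K4\sigma e^{4L}\sqrt{Y_k/\pi}\le C\sigma e^{4L}\sqrt{Y_K}.
\end{equation}

To study the bias, write
\begin{equation}\label{eq:Delta}
\overline\xi=\varphi_K*\xi_A+\Delta,\qquad \Delta=\sum_{k=0}^K(\varphi_k-\varphi_{k-1})*\delta_k .
\end{equation}
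The next property bounds $\Delta$ to the right of a given eigenvalue, however many eigenvalues lie to its left. This is the step that removes the ambient dimension.

\begin{property}\label{pr:loc}
For an integer $q\ge0$, let $b_q=2^{-q}b$. Let $x_q=\lambda_{4^qR}(A)_+$ if $4^qR\le d$, and $x_q=0$ otherwise. Then
\[
\int_{x_q+2b_q}^\infty|\Delta(x)|\,dx\le C2^q\eps_0 .
\]
\end{property}

\begin{proof}
By \eqref{eq:delta}, the terms of $\Delta$ with $k\le q$ have total $L^1$ norm at most $C2^q\eps_0$. For $k>q$, put $x^*=x_q+b_q>0$. Split $\delta_k=\delta_k^-+\delta_k^+$ into its restrictions to $(-\infty,x^*]$ and $(x^*,\infty)$.

The support of $\delta_k^-$ is at distance at least $b_q$ from the domain of integration. The kernels $\varphi_k$ and $\varphi_{k-1}$ have mass at most $C(Y_kb_q)^{-2}=C4^{q-k}$ outside $(-b_q,b_q)$. So these terms contribute at most
\[
C\sum_{k>q}2^k\eps_0\,4^{q-k}\le C2^q\eps_0 .
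\]

For $\delta_k^+$, we use that $\varphi_k-\varphi_{k-1}$ has integral zero when $k\ge1$. For an integrable function $F$ of total variation $\mathrm{TV}(F)$, we have $\|F(\cdot-u)-F\|_{L^1}\le|u|\,\mathrm{TV}(F)$, and hence
\[
\|(\varphi_k-\varphi_{k-1})*F\|_{L^1}\le C\,\mathrm{TV}(F)/Y_k .
\]
For any symmetric $M$, the function $\xi_M\mathbf 1_{(x^*,\infty)}$ has total variation $2n_M(x^*)$. By the choice of $x_q$, we have $n_A(x^*)\le n_A(x_q)\le4^qR$. Let $v_1,\dots,v_d\ge0$ be the eigenvalues of $V$. Weyl's inequality $n_{M+M'}(x+x')\le n_M(x)+n_{M'}(x')$ and the Loewner bound in \eqref{eq:M} give
\[
n_{M_k(s)}(x^*)\le4^qR+\#\Big\{j:\ \frac1{Y_k}<\frac{c(s)v_j}{Lb_q}\Big\}.
\]
The numbers $1/Y_k$ decrease geometrically with ratio $\frac12$, so those below a threshold sum to at most twice that threshold. Therefore
\begin{align*}
\sum_{k>q}\|(\varphi_k-\varphi_{k-1})*\delta_k^+\|_{L^1}
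&\le C\sum_{k>q}\frac{4^qR}{Y_k}+C\int_\R\kappa(s)\sum_j\frac{c(s)v_j}{Lb_q}\,ds\\
&\le C2^qRb+C\frac{\sigma^2}{Lb_q}\le C2^q\eps_0 ,
\end{align*}
where we used \eqref{eq:Lam} and \eqref{eq:eps0}.
\end{proof}

Only the counting function clipped at $R$ affects the output. Write $[u]=\min\{R,u_+\}$.

\begin{property}\label{pr:bias}
We have
\[
\int_0^\infty\big|[\overline\xi(x)]-[n_A(x)]\big|\,dx\le C(\eps_0+T/R).
\]
\end{property}

\begin{proof}
Let $\psi$ be the restriction of $\varphi_K$ to $[-b,b]$, normalized to have integral one. Since $\varphi$ is a Schwartz function and $2^K\ge\frac12R^{(1-\gamma)/4}$,
\[
\|\varphi_K-\psi\|_{L^1}=2\int_{|u|>2^K}\varphi(u)\,du\le C/R .
\]
Put $\widetilde n=\psi*\xi_A$. As $\|\xi_A\|_{L^1}\le T$, we get $\|\varphi_K*\xi_A-\widetilde n\|_{L^1}\le CT/R$. The map $u\mapsto[u]$ is $1$-Lipschitz with values in $[0,R]$. By \eqref{eq:Delta}, the integral in the statement is therefore at most
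\begin{equation}\label{eq:split}
\frac{CT}R+Rb+\int_b^\infty\big|[\widetilde n]-[n_A]\big|+\int_b^\infty\big|[\widetilde n+\Delta]-[\widetilde n]\big| .
\end{equation}

For $x\ge b$, the value $\widetilde n(x)$ is a symmetric average over $[x-b,x+b]$ of the nonnegative nonincreasing function $n_A$. Hence
\[
n_A(x+b)\le\widetilde n(x)\le n_A(x-b),\qquad \widetilde n(x)\ge\tfrac12n_A(x).
\]
It follows that the first integral in \eqref{eq:split} is at most
\[
\int_b^\infty\big([n_A(x-b)]-[n_A(x+b)]\big)dx\le2Rb .
\]

For the second integral, we use the inequality
\begin{equation}\label{eq:clip}
\big|[u+t]-[u]\big|\le|t|\min\{1,R/u\}\qquad(u\ge0,\ t\in\R).
\end{equation}
For $u\le R$, this is the Lipschitz bound. For $u>R$, it is trivial when $t\ge0$, and for $t<0$ it follows from $[u+t]\ge(u+t)R/u$.

The set $\mathcal E=\bigcup_{q\ge0}[x_q,x_q+2b_q]$ has measure at most $4b$, so it contributes at most $4Rb$. Let $x\ge b$ lie outside $\mathcal E$, and let $q$ be the least index with $x\ge x_q$. Then $x>x_q+2b_q$. If $q\ge1$, then $x<x_{q-1}$, so $n_A(x)\ge4^{q-1}R$. In all cases $\min\{1,R/\widetilde n(x)\}\le8\cdot4^{-q}$. By \eqref{eq:clip} and Property~\ref{pr:loc}, the second integral is at most
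\[
4Rb+\sum_{q\ge0}8\cdot4^{-q}\int_{x_q+2b_q}^\infty|\Delta|\le C\eps_0 .\qedhere
\]
\end{proof}

We can now finish the proof. Since $1\le L\le R$, we have $p\le R$ and $R/L\le p\le2R/L$. By \eqref{eq:plugin}, the first $p$ outputs have total expected error at most $\sigma\sqrt p\le\sqrt2\,\eps_0$.

For $i>p$, we have $\lambda_i(A)_+\le T/p$, and so
\[
\lambda_i(A)_+=\int_0^{T/p}\min\{1,(n_A(x)-i+1)_+\}\,dx .
\]
The functions $u\mapsto\min\{1,(u-i+1)_+\}$, $1\le i\le R$, are nondecreasing and sum to $[u]$. Consequently,
\[
\sum_{p<i\le R}|\widehat\lambda_i-\lambda_i(A)_+|
\le\int_0^{T/p}\big|[\widehat\xi]-[n_A]\big|
\le\sqrt{T/p}\,\|\widehat\xi-\overline\xi\|_{L^2}+\int_0^\infty\big|[\overline\xi]-[n_A]\big| .
\]
Property~\ref{pr:bias} bounds the last integral. By \eqref{eq:L2} and the identity $\sigma^2Y_K=2^KL\eps_0$, the expectation of the other term is at most
\[
Ce^{4L}L\sqrt{\frac{2^KT\eps_0}R}\le C\Big(\eps_0+\frac{e^{8L}L^22^K}R\,T\Big)\le C(\eps_0+TR^{-\gamma}).
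\]
The last step uses $e^{8L}=e^8R^{(1-\gamma)/4}$, $2^K\le R^{(1-\gamma)/4}$ and $L^2\le CR^{(1-\gamma)/2}$. Finally, $\eps_0\le C\sigma\sqrt{R/\log R}$. This proves \eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Parts (ii) and (iii) are reductions to the following consequence of \cite[Theorem 1]{HJW}. Part (i) uses moment-matched priors, as in \cite{LNS,CL,KV}, for a collection of biased coins like the one studied in \cite{TKV}. Here $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Sorted distributions \cite{HJW}]\label{th:hjw}
Let $n$ be sufficiently large and $n/\log n\le m\le(n+1)^3$. Every estimator based on $m$ independent samples from a distribution $P$ on $n$ symbols has, for some $P$, expected $\ell^1$ distance at least $c\sqrt{n/(m\log m)}$ from the sorted vector of probabilities of $P$.
\end{theorem}

The loss is convex, so this also holds for randomized estimators.

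\paragraph{A family of models.}
Let $n=R-1$, and call the indices $2,\dots,R$ \emph{labels}. Write $x^{(j)}$ for the coordinates of $x$. Choose $Q$ disjoint open intervals $I_1,\dots,I_Q$, each of probability $1/Q$ under $X^{(1)}$. We call the slabs $\{x^{(1)}\in I_t\}$ \emph{cells}. Choose smooth functions $0\le\chi_t\le1$, compactly supported in $I_t$, with $\E\chi_t(X^{(1)})^2=1/(2Q)$. For labels $j=(j_t)$, amplitudes $a=(a_t)$ and $\delta>0$, define
\[
F_{j,a}(x)=\frac\delta2\sum_{t=1}^Qa_t\,\chi_t(x^{(1)})\sin\big(x^{(j_t)}/\delta\big).
\]
On cell $t$, this function depends only on $(j_t,a_t)$, and
\begin{equation}\label{eq:gradF}
\nabla F_{j,a}(x)=\frac{a_t}2\Big(\chi_t(x^{(1)})\cos\big(x^{(j_t)}/\delta\big)\,e_{j_t}+O(\delta)\,e_1\Big).
\end{equation}
For fixed $Q$ and small $\delta$, we therefore have $\|\nabla F_{j,a}\|\le\max_t|a_t|$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:HF}
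\E[\nabla F_{j,a}\nabla F_{j,a}^T]\longrightarrow\frac1{16Q}\sum_ta_t^2\,e_{j_t}e_{j_t}^T\qquad(\delta\to0),
\end{equation}
uniformly over $j$ and $a\in[0,1]^Q$. In parts (i)--(iii), $o(1)$ refers to the limit $\delta\to0$ followed by $Q\to\infty$, with all other parameters fixed.

\paragraph{Parts (ii) and (iii).}
Let $P$ be a distribution on the labels. Draw the $j_t$ independently from $P$, and take $f=g=F_{j,\mathbf 1}$. For small $\delta$, this pair lies in $\mathcal C_\theta$. By \eqref{eq:HF} and the law of large numbers, $\E\|16H-\mathrm{diag}(P)\|_*=o(1)$, uniformly in $P$.

The data can be simulated from $m_1+m_2$ samples of $P$: draw the inputs, and use a new sample as the label whenever a new cell is visited. By \eqref{eq:pert}, an eigenvalue estimator with worst-case risk $\eps$ gives an estimator of the sorted vector of $P$ with risk at most $16\eps+o(1)$. Theorem~\ref{th:hjw} and the bound $\log(m_1+m_2)\le3\log R$ give (ii).

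For (iii), take $f=\sqrt\theta\,F_{j,\mathbf 1}$ and $g=0$. This pair lies in $\mathcal C'_\theta$, the matrix $H$ is multiplied by $\theta$, and the simulation needs only $m_1$ samples of $P$.

\paragraph{Part (i).}
Let $n$ divide $Q$, and fix an assignment $j$ in which every label is used by $Q/n$ cells. For signs $s_t\in\{-1,1\}$, let $g$ have the constant amplitude $2^{-1/2}$, and let $f$ have the amplitudes
\begin{equation}\label{eq:amp}
a_t=\Big(\frac{1+\theta s_t/2}2\Big)^{1/2}.
\end{equation}
Then $\frac12\le a_t\le1$ and $|a_t-2^{-1/2}|\le\theta$. Since $F_{j,a}$ is linear in $a$, the pair lies in $\mathcal C_\theta$ for small $\delta$. The model $g$ does not depend on the signs.

Given numbers $u_j\in[-1,1]$, one for each label, draw the signs independently with $\E s_t=u_{j_t}$. By \eqref{eq:HF} and \eqref{eq:pert}, the $n$ leading eigenvalues of $H$ are the sorted values of
\begin{equation}\label{eq:eig}
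\frac{1+\theta u_j/2}{32n},
\end{equation}
up to an expected $\ell^1$ error $o(1)$. The data can be simulated from $m_1$ independent pairs $(j,s)$, where $j$ is a uniform label and $s$ is a sign with mean $u_j$. For each pair, draw an input from $\rho$ conditioned on the cells with label $j$. Give its cell the sign $s$, unless that cell already has a sign. The remaining inputs and the model $g$ carry no information about $u$.

Set
\[
q=\lceil4\log R\rceil,\qquad \mu=2m_1/n,\qquad \tau=e^{-1}\sqrt{q/\mu}.
\]
The assumption $m_1\ge R\log R$ ensures $\tau\le1$. Let $\nu_\pm$ be the law of $\cos\phi$, where $\phi\in[0,\pi]$ has density $(1\pm\cos q\phi)/\pi$. These two laws have the same moments of every order less than $q$. Their Wasserstein distance, which is the $L^1$ distance between their distribution functions, satisfies
\begin{equation}\label{eq:W1}
\mathcal W_1(\nu_+,\nu_-)=\frac2{\pi q}\int_0^\pi|\sin q\phi|\sin\phi\,d\phi
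\ge\frac2{\pi q}\int_0^\pi\sin^2(q\phi)\sin\phi\,d\phi\ge\frac2{\pi q}.
\end{equation}
Under the prior with sign $\pm$, put $u_j=\tau\zeta_j$, where the $\zeta_j$ are independent with law $\nu_\pm$.

We claim that the two laws of the $m_1$ pairs are at total variation distance at most $\frac12$. Suppose first that the number of pairs is an independent Poisson variable with mean $2m_1$. The counts of the pairs $(j,\pm1)$ are then sufficient. Given $u$, they are independent Poisson variables with means $\mu(1\pm u_j)/2$. The two counts of a label with parameter $u$ have the mass function
\[
P_u(k,k')=e^{-\mu}\frac{(\mu/2)^{k+k'}}{k!\,k'!}(1+u)^k(1-u)^{k'} .
\]
For complex $u$, we have $|1+u|+|1-u|\le2\sqrt{1+|u|^2}\le2+|u|^2$, and so
\[
\|P_u\|_{\ell^1}=\exp\Big(\frac\mu2\big(|1+u|+|1-u|\big)-\mu\Big)\le e^{\mu|u|^2/2}.
\]
Thus $\|P_{\tau\zeta}\|_{\ell^1}\le e^{q/2}$ on the circle $|\zeta|=e$. By Cauchy's formula, the coefficient of $\zeta^i$ in $P_{\tau\zeta}$ has $\ell^1$ norm at most $e^{q/2-i}$. Matching of the moments gives
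\[
\Big\|\int P_{\tau\zeta}\,(\nu_+-\nu_-)(d\zeta)\Big\|_{\ell^1}\le2\sum_{i\ge q}e^{q/2-i}\le4e^{-q/2}\le4R^{-2}.
\]
The labels are independent under each prior, so the two Poisson experiments are at total variation distance at most $2/R$. The Poisson number of pairs is at least $m_1$ with probability at least $\frac12$, independently of the pairs themselves. The distance between the laws of the first $m_1$ pairs is therefore at most $4/R$. This proves the claim for $R\ge8$.

Now take any estimator. Define $\widehat\zeta_i$ by $\widehat\lambda_i=(1+\theta\tau\widehat\zeta_i/2)/(32n)$ for $i\le n$. Let $\widehat\nu$ and $\nu_n$ be the empirical measures of the $\widehat\zeta_i$ and the $\zeta_j$. By \eqref{eq:eig}, the expected loss is at least
\[
\frac{\theta\tau}{64}\,\E\,\mathcal W_1(\widehat\nu,\nu_n)-o(1).
\]
The claim, the triangle inequality and \eqref{eq:W1} show that the average over the two priors of $\E\,\mathcal W_1(\widehat\nu,\nu_\pm)$ is at least $\frac14\mathcal W_1(\nu_+,\nu_-)\ge1/(2\pi q)$. Also $\E\,\mathcal W_1(\nu_n,\nu_\pm)\le n^{-1/2}$, because the empirical distribution function has standard deviation at most $1/(2\sqrt n)$ at each point of $[-1,1]$. For large $R$, the worst-case risk is therefore at least
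\[
\frac{\theta\tau}{64}\Big(\frac1{2\pi q}-\frac1{\sqrt n}\Big)\ge\frac{c\,\theta}{\sqrt{\mu q}}\ge c\,\theta\sqrt{\frac R{m_1\log R}} .
\]

\paragraph{Part (iv).}
Use the pair \eqref{eq:amp} with $Q=2n$, and give each label one cell of each sign. As $\delta\to0$, the matrix $H$ tends to $1/(32n)$ times the projector onto the label coordinates. By \eqref{eq:gradF}, $\HMF$ is within $O(\delta)$ of a diagonal matrix supported on these coordinates. The loss of its eigenvalues is thus at least $\sum_j(S_j)_+-o(1)$, where $S_j=(\HMF-H)_{jj}$ and the sum runs over the labels.

Fix a label $j$. The variable $Z=(\partial_jg(X))^2$ is at most one, vanishes outside an event of probability $1/n$, and has mean $1/(32n)+o(1)$. Moreover, $|(\partial_jf(X))^2-(\partial_jg(X))^2|=\theta Z/2$. The Cauchy--Schwarz inequality shows that $\E Z^2\ge c/n$. It also shows that any variable vanishing outside that event has variance at least $1-1/n$ times its second moment. Hence
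\[
\E S_j^2\ge\frac cn\Big(\frac{\theta^2}{m_1}+\frac1{m_2}\Big).
\]
The variable $S_j$ is a sum of independent centered terms, bounded by $\theta/m_1$ or $1/m_2$. Since $m_1,m_2\ge n$, both bounds are at most $C(\E S_j^2)^{1/2}$. It follows that $\E S_j^4\le C(\E S_j^2)^2$, and H\"older's inequality gives
\[
\E(S_j)_+=\tfrac12\E|S_j|\ge c\,(\E S_j^2)^{1/2}.
\]
Summing over the $n$ labels and taking $\delta$ small proves (iv).\qed

\begin{thebibliography}{99}\small

\bibitem{BST} A.~Bakshi, A.~V. Singh, and X.~Tan, \emph{Optimal spectrum estimation}, arXiv:2609.30171, 2026.

\bibitem{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead, \emph{Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes}, J. R. Stat. Soc. Ser. B, 68 (2006).

\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{CL} T.~T. Cai and M.~G. Low, \emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist., 39 (2011).

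\bibitem{Con} P.~G. Constantine, \emph{Active Subspaces: Emerging Ideas for Dimension Reduction in Parameter Studies}, SIAM, 2015.

\bibitem{CG} P.~G. Constantine and D.~F. Gleich, \emph{Computing active subspaces with Monte Carlo}, arXiv:1408.0545, 2014.

\bibitem{EK} N.~El Karoui, \emph{Spectrum estimation for large dimensional covariance matrices using random matrix theory}, Ann. Statist., 36 (2008).

\bibitem{HJW} Y.~Han, J.~Jiao, and T.~Weissman, \emph{Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance}, in Proc. COLT, 2018; arXiv:1802.08405.

\bibitem{HIS} J.~T. Holodnak, I.~C.~F. Ipsen, and R.~C. Smith, \emph{A probabilistic subspace bound with application to active subspaces}, SIAM J. Matrix Anal. Appl., 39 (2018).

\bibitem{JHW} J.~Jiao, Y.~Han, and T.~Weissman, \emph{Minimax estimation of the $L_1$ distance}, IEEE Trans. Inform. Theory, 64 (2018).

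\bibitem{KO} A.~Khetan and S.~Oh, \emph{Spectrum estimation from a few entries}, arXiv:1703.06327, 2017.

\bibitem{Kol} V.~Koltchinskii, \emph{Estimation of trace functionals and spectral measures of covariance operators in Gaussian models}, arXiv:2402.11321, 2024.

\bibitem{KV} W.~Kong and G.~Valiant, \emph{Spectrum estimation from samples}, Ann. Statist., 45 (2017); arXiv:1602.00061.

\bibitem{LZMW} R.~R. Lam, O.~Zahm, Y.~M. Marzouk, and K.~E. Willcox, \emph{Multifidelity dimension reduction via active subspaces}, SIAM J. Sci. Comput., 42 (2020); arXiv:1809.05567.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields, 113 (1999).

\bibitem{MAPM} A.~Maurais, T.~Alsup, B.~Peherstorfer, and Y.~Marzouk, \emph{Multi-fidelity covariance estimation in the log-Euclidean geometry}, in Proc. ICML, 2023.

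\bibitem{NRT} F.~Nobile, M.~Raviola, and R.~Tempone, \emph{A function approximation algorithm using multilevel active subspaces}, arXiv:2501.12867, 2025.

\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright, \emph{The Keyl--Werner algorithm is not optimal for spectrum estimation}, arXiv:2607.27117, 2026.

\bibitem{PTTW} A.~Pelecanos, X.~Tan, E.~Tang, and J.~Wright, \emph{Beating full state tomography for unentangled spectrum estimation}, arXiv:2504.02785, 2025.

\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu, \emph{Sample complexity of population recovery}, in Proc. COLT, 2017.

\bibitem{TKV} K.~Tian, W.~Kong, and G.~Valiant, \emph{Learning populations of parameters}, in Advances in Neural Information Processing Systems, 2017.

\bibitem{VV} G.~Valiant and P.~Valiant, \emph{Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs}, in Proc. STOC, 2011.

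\bibitem{ZCPM} O.~Zahm, P.~G. Constantine, C.~Prieur, and Y.~M. Marzouk, \emph{Gradient-based dimension reduction of multivariate vector-valued functions}, SIAM J. Sci. Comput., 42 (2020); arXiv:1801.07922.

\end{thebibliography}
\end{document}
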